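# A nonsmooth Morse-Sard theorem for flows of Lipschitz subanalytic vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract** The flow of a locally Lipschitz subanalytic vector field need not be subanalytic, so the known nonsmooth Morse-Sard theorems do not cover costs computed from it. We show that, over a finite horizon, every trajectory is subanalytic, and that the trajectories fall into countably many subanalytic families. It follows that minimizing a lower semicontinuous subanalytic cost over the initial state or finitely many parameters of such a system produces only countably many stationary values. We deduce a convergence theorem for bounded runs of the adjoint subgradient method with Lipschitz costs, and a Morse-Sard theorem for the extremals of $C^{1,1}$ subanalytic Hamiltonians. The Lipschitz hypothesis cannot be relaxed to any Hölder exponent below one, even for semialgebraic, one-sided Lipschitz fields.

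**Key words** Critical value, Morse-Sard theorem, nonsmooth differential equation, subanalytic function, Puiseux expansion, Zeno behavior, adjoint method.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 32B20, 34A12, 49K15

## 1 Introduction

In control, parameter estimation and the training of continuous-depth networks [7], evaluating the objective means solving a differential equation. A typical objective is

$$J(\theta)=f(\theta)+g(x(T)),\qquad\text{where}\quad \dot x=F(x),\quad x(0)=\bar x+B\theta . \tag{1}$$

Here $\theta\in\mathbb R^d$, while the horizon $T>0$, the point $\bar x\in\mathbb R^n$ and the matrix $B$ are fixed. Adding state variables brings time dependence, parameters in the field and running costs into this form. We ask whether $J$ obeys a Morse-Sard theorem when the data are subanalytic but nonsmooth.

A small example shows the difficulty. Take $\theta=(a,b)$ and $\dot z=a^2-a^2b/(|t|+|a|)$, with $z(0)=0$. The right-hand side, extended by continuity, is semialgebraic and locally Lipschitz. The terminal value $z(1)$ is

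$$J(a,b)=a^2-a^2b\,\log(1+1/|a|), \tag{2}$$

which is not subanalytic. Two nested integrations can even leave the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (Remark 4).

The theorem of Morse and Sard [21, 25] says that the critical values of a $C^d$ function on $\mathbb R^d$ form a null set, and Whitney [28] showed that $C^1$ smoothness does not suffice. Bolte, Daniilidis and Lewis [4] traded smoothness for subanalyticity: a subanalytic function that is continuous on its closed domain has countably many lower critical values. Later work treated Clarke subgradients [5], set-valued maps [16] and conservative fields [6]. These theorems now underlie the convergence theory of subgradient methods [9]; see also [27] for piecewise smooth functions. The results of [4, 5, 6, 16] all require the objective itself to be definable or stratifiable, which is not known for (1).

Marx and Pauwels [20] established a chain rule and an adjoint method for nonsmooth flows. A chain rule alone does not control critical values. More is known when the field is assembled from finitely many analytic fields, each extending analytically past the boundary of its region. For such fields Sussmann [26] bounded the number of switchings, so that trajectories are concatenations of boundedly many analytic arcs. Related results exclude Zeno behavior, meaning infinitely many switchings in finite time [17, 22]. The extension hypothesis, however, rules out the Euclidean norm, the largest eigenvalue, the projection onto the semidefinite cone, and powers such as $|x|^{3/2}$.

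We assume only that $F$ is locally Lipschitz and subanalytic. The background is collected in Section 2. Our first main result, Theorem 12, covers the initial states by countably many compact subanalytic sets, over each of which the flow on $[0,T]$ is subanalytic. In particular, Zeno behavior never occurs. The second, Theorem 15, shows that (1) has countably many stationary values whenever $f$ and $g$ are lower semicontinuous and subanalytic. The case $g=0$ recovers the theorem of [4]. Corollary 17 and Theorem 18 give the applications to algorithms and to optimal control.

Our starting point is Pawłucki's Puiseux theorem with parameters [23], which is used in [4] to perturb a path. We apply it to all the Picard iterates at once. Their domains of convergence may shrink and their ramification may grow, so we cannot pass to the limit. Instead we identify a manifold that the iterates follow to infinite order, solve a reduced equation on it by a convergent series, and prove that this series solves the original equation.

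Section 4 describes the limits of the theory. The Sard property can fail for Hölder fields (Theorem 19). Moreover, example (2) shows that its equivalence with the Łojasiewicz inequality, observed in [4] for subanalytic functions, does not carry over:

> Over a finite horizon, Lipschitz subanalytic dynamics preserve the Sard property of Lipschitz subanalytic costs, but can destroy the Łojasiewicz inequality.

We do not know whether "countable" can be improved to "locally finite" in Theorem 15.

## 2 Preliminaries

For subanalytic geometry we refer to Bierstone-Milman [3] and van den Dries-Miller [13]. For nonsmooth analysis we refer to Clarke [8] and Rockafellar-Wets [24].

### 2.1 Elements from subanalytic geometry

A map is (globally) subanalytic if its graph is. We use the following facts from [13] without further mention.

- Bounded subanalytic sets are globally subanalytic. Globally subanalytic sets are stable under Boolean operations, products and projections.
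- If $X$ is nonempty and globally subanalytic, then $\dim(\operatorname{cl}X\setminus X)<\dim X$.
- Finitely many globally subanalytic sets and maps admit a compatible finite cylindrical decomposition into analytic cells, on which the maps are analytic. Each cell is connected, and is the graph of an analytic map over an open subset of a coordinate subspace.
- A globally subanalytic function of $s>0$ is $O(s^{-c})$ as $s\downarrow0$, for some $c$.

**Definition 1 (thin set)** A subset of $\mathbb R^d$ is *thin* if it is covered by countably many compact subanalytic sets of dimension less than $d$.

Thin sets are meager and Lebesgue null. The only thin subset of $\mathbb R^0$ is the empty set.

A *term* is a function on $\mathbb R^n$ obtained from coordinates and real constants by finitely many of the following operations:

- sums and products;
- reciprocals, with $0^{-1}=0$;
- roots, with value $0$ at nonpositive arguments;
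- *restricted analytic functions*, which agree on a cube $[-1,1]^k$ with a function analytic near that cube, and vanish outside it.

**Proposition 2** ([10], [11, Section 2]) *Every globally subanalytic set is a Boolean combination of sets $\{\sigma>0\}$, with $\sigma$ a term. Every globally subanalytic function $h:\mathbb R^n\to\mathbb R$ agrees at each point with one of finitely many terms.*

The characteristic function of $\{\sigma>0\}$ is the term $\sqrt\sigma\,(\sqrt\sigma)^{-1}$. Hence every such $h$ is itself a term.

**Definition 3 (program)** Let $U\subset\mathbb R^e$ be open, bounded and subanalytic. A *program* on $U$ is a finite list of functions of $u\in U$, each of which is one of the following:

(a) a polynomial in $u$ and earlier members;

(b) a rational power of an earlier member that is positive on $U$;

(c) a function analytic near $[-1,1]^k$, evaluated at $k$ earlier members with values in $[-1,1]$.

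The members of a program are analytic and globally subanalytic.

**Definition 4 (patch)** Let $F:\mathbb R^n\to\mathbb R^n$ be globally subanalytic. After a permutation of coordinates, a *patch* of dimension $e$ is a set $M=\Psi(U)$, where $\Psi(u)=(u,\psi(u))$ and $U\subset\mathbb R^e$ is open, bounded and subanalytic. We require that the components of $\psi$ and $F\circ\Psi$ belong to a program on $U$, and that $D\psi$ be bounded. A patch of dimension $0$ is a point.

The next lemma combines Proposition 2 with a weak form of the decomposition in [18].

**Lemma 5** *Let $F$ be globally subanalytic and let $Q\subset\mathbb R^n$ be a compact cube. There are compact subanalytic sets*
$$\emptyset=X_{-1}\subset X_0\subset\dots\subset X_n=Q$$
*such that each $X_e$ is the union of $X_{e-1}$ and finitely many patches $M$ of dimension $e$, with $\operatorname{cl}M\setminus M\subset X_{e-1}$.*

**Proof.** Suppose that $X_e$ has been defined and has dimension at most $e$. Apart from a set of dimension less than $e$, it is a finite union of analytic manifolds of dimension $e$. Every $e$-dimensional subspace is the graph, over some coordinate subspace, of a matrix with entries in $[-1,1]$; to see this, choose a largest minor of a basis. Divide the manifolds according to this choice for their tangent spaces, and decompose each part into cells, with the chosen coordinates first. The cells of dimension $e$ are then graphs of analytic maps $\psi$ with bounded derivative over open sets.

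Write the components of $\psi$ and $F\circ\Psi$, extended by zero, as terms. After removing a subanalytic set of smaller dimension, split the domain of $\psi$ into finitely many open subanalytic sets on which $\sigma$, $\sigma-1$ and $\sigma+1$ have constant sign, for every subterm $\sigma$. On each of these sets the terms unfold into a program. Indeed, each reciprocal, root or restricted analytic function is either identically zero or, up to signs, of type (b) or (c).

Let $X_{e-1}$ be the closure of the union of the discarded parts of $X_e$ and the frontiers of the patches. Its dimension is less than $e$. ◇

We now consider functions $h(t,\theta)$, where $t>0$ is small and $\theta$ ranges over an open set $W\subset\mathbb R^d$.

**Definition 6 (Puiseux germ)** The function $h$ is *Puiseux* at $\theta_0\in W$ if
$$h(t,\theta)=t^rA(t^{1/\nu},\theta)$$
for small $t>0$ and $\theta$ near $\theta_0$, where $r\in\mathbb Q$, $\nu\ge1$ is an integer, and $A$ is analytic near $(0,\theta_0)$. It is *normal* at $\theta_0$ if one can take $A=0$ or $A(0,\theta_0)\neq0$. In the latter case $r$ is its *order*. Vector-valued functions are treated componentwise.

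Estimates at $\theta_0$ are understood to hold uniformly, for small $t>0$ and $\theta$ in some neighborhood of $\theta_0$. The neighborhood may change from one estimate to the next.

Expand $A=\sum_j a_j(\theta)\tau^j$, with all $a_j$ analytic on a common ball. The following properties are then immediate.

**(P1)** Puiseux germs form a ring. If $h$ is Puiseux and bounded, then $\int_0^th(s,\theta)\,ds$ is Puiseux.

**(P2)** If $h$ is Puiseux and $h=O(t^s)$ with $s\in\mathbb Q$, one can take $r=s$. In particular, $\partial_th=O(t^{s-1})$.

**(P3)** If $h$ is Puiseux and $h=O(t^s)$ for every $s$, then the germ of $h$ is zero. This holds even when the neighborhood depends on $s$, by the identity theorem for the $a_j$.

The following is a version of Pawłucki's theorem [23], in a form that can be iterated.

**Lemma 7** *Suppose that $z(t,\theta)\in\mathbb R^n$ is Puiseux at all points of $W$ outside a thin set. If $h:\mathbb R^n\to\mathbb R$ is globally subanalytic, then $h\circ z$ is normal at all points of $W$ outside a thin set.*

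**Proof.** A function that is Puiseux outside a thin set is also normal outside a thin set. Indeed, countably many balls, each carrying a single expansion, cover the points where it is Puiseux. On each ball we remove the zeros of the first coefficient $a_j$ that is not identically zero, if there is one.

We now argue by induction on the term $h$. Sums and products are covered by (P1). Reciprocals and roots of normal germs are normal. Consider a restricted analytic function with arguments $\sigma_j$. Outside a thin set, the germs $\sigma_j\circ z\pm1$ are normal, and so have constant sign. Thus the vector of arguments stays either outside the cube or inside it. In the first case the germ is zero. In the second, the arguments are analytic in $(t^{1/\nu},\theta)$ by (P2), and so is the composition. ◇

### 2.2 Elements from variational analysis

For a lower semicontinuous function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, we write $\partial g$ for the limiting subdifferential and $\partial^\circ g\supset\partial g$ for the Clarke subdifferential. Thus $v\in\partial^\circ g(z)$ means that $(v,-1)$ lies in the closed convex hull of the limiting normal cone to the epigraph at $(z,g(z))$. A point $z$ is *lower critical* if $0\in\partial g(z)$, and *Clarke critical* if $0\in\partial^\circ g(z)$.

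For a locally Lipschitz map $F$, the *Clarke Jacobian* $\partial^\circ F(x)$ is the convex hull of the limits of $DF(x_k)$ as $x_k\to x$. It does not change if the $x_k$ are required to avoid a given null set [14]. The $i$th row of each of its elements belongs to $\partial^\circ F_i(x)$.

**Definition 8 (adapted manifold)** A bounded subanalytic set $N\subset\operatorname{dom}g$ is *adapted* to $g$ if it is an analytic submanifold, $g|_N$ is analytic and globally subanalytic, and
$$\langle v,w\rangle=d(g|_N)(z)\,w\qquad\text{for all } z\in N,\ v\in\partial^\circ g(z),\ w\in T_zN. \tag{3}$$

Every analytic cell contained in an adapted manifold is adapted.

**Proposition 9 (projection formula)** *If $g$ is lower semicontinuous and subanalytic, countably many adapted manifolds cover its domain. If $g$ is also locally Lipschitz on $\mathbb R^n$, finitely many cover any bounded set.*

**Proof.** For globally subanalytic $g$, there is a finite partition of the domain into globally subanalytic manifolds satisfying (3), by [5, Proposition 4 and Corollary 9]. For $k\in\mathbb N$, apply this to the function equal to $\min\{g,k\}$ on the closed ball of radius $k$, and to $+\infty$ elsewhere. It has the same Clarke subgradients as $g$ on $\{z:\|z\|<k,\ g(z)<k\}$. Intersect the manifolds with this set and decompose them into analytic cells. ◇

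Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with flow $\Phi(t,x)=\Phi_t(x)$. Let $O_T$ be the open set of initial states whose solution exists on $[0,T]$. The function $J$ of (1) is defined on $\Theta=\{\theta:\bar x+B\theta\in O_T\}$.

**Definition 10 (stationary point)** For $x\in O_T$, let $\mathcal S(x)$ be the set of matrices $V(T)$, where
$$\dot V=A(t)V,\qquad V(0)=I,$$
and $A(t)$ is a measurable selection of $\partial^\circ F(\Phi_t(x))$. For $\theta\in\operatorname{dom}J$ and $x=\bar x+B\theta$, put
$$\mathcal A(\theta)=\operatorname{conv}\big\{v+B^{\top}V^{\top}q:\ v\in\partial^\circ f(\theta),\ q\in\partial^\circ g(\Phi_T(x)),\ V\in\mathcal S(x)\big\}.$$
We call $\theta$ *stationary* if $0\in\mathcal A(\theta)$.

The vector $V^\top q$ equals $p(0)$, where $\dot p=-A(t)^\top p$ and $p(T)=q$. Hence $\mathcal A(\theta)$ contains every output of the adjoint method with Clarke derivatives, as in [20].

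**Remark 1** The map $\mathcal S$ has nonempty values, is locally bounded, and has closed graph over $O_T$. For the last property, let $x_k\to x$. Along a subsequence, the selections $A_k$ converge weakly and the solutions $V_k$ converge uniformly. The weak limit is a selection of $\partial^\circ F(\Phi_t(x))$, since $\partial^\circ F$ is upper semicontinuous with compact convex values.

## 3 Main results

Everything rests on the following Puiseux theorem for solutions of differential equations.

**Lemma 11** *Let $F:\mathbb R^n\to\mathbb R^n$ be bounded, Lipschitz and globally subanalytic. Let $\xi:W\to\mathbb R^n$ be a bounded analytic map on an open set $W\subset\mathbb R^d$, with $d\ge0$. Then $\Phi(t,\xi(\theta))$ is Puiseux at all points of $W$ outside a thin set.*

**Proof.** Define the Picard iterates by
$$x_0(t,\theta)=\xi(\theta),\qquad x_{k+1}(t,\theta)=\xi(\theta)+\int_0^tF(x_k(s,\theta))\,ds .$$
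For $t\le1$ they all lie in one compact cube $Q$. Since $F$ is Lipschitz,
$$x_l-x_k=O(t^{k+1})\quad(l\ge k),\qquad \dot x_k-F(x_k)=O(t^k). \tag{4}$$

Apply Lemma 5 to $Q$. Let $\mathcal H$ be the finite family consisting of the distance functions to the patches and to the nonempty sets $X_e$, together with the members of the programs of all patches. We extend the latter by zero and view them as functions on $\mathbb R^n$, through the relevant coordinate projections.

By Lemma 7, (P1) and induction, each $x_k$ is Puiseux outside a thin set. A countable union of thin sets is thin. It therefore suffices to treat a point $\theta_0$ at which every $x_k$ is Puiseux and every $h\circ x_k$, with $h\in\mathcal H$, is normal. All estimates below are at this point.

*Step 1: choosing a patch.* Let $Y$ be a patch or one of the sets $X_e$. Say that $Y$ is *followed* if $\operatorname{dist}(x_k,Y)=O(t^{k+1})$ for every $k$. The cube $Q$ is followed and the empty set is not.

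If a nonempty $Y$ is not followed, then for some $k$ the normal germ $\operatorname{dist}(x_k,Y)$ has order less than $k+1$. By (4), $\operatorname{dist}(x_l,Y)\ge t^{k+1}$ for every $l\ge k$. Consequently, a finite union of sets that are not followed is not followed.

Take the least $e$ such that $X_e$ is followed. Then some patch $M=\Psi(U)$ of dimension $e$ is followed. Thus there is an integer $N\ge1$ such that
$$\operatorname{dist}(x_k,M)=O(t^{k+1}),\qquad \operatorname{dist}(x_k,X_{e-1})\ge t^N\qquad(k\ge N). \tag{5}$$
If $e=0$, let $x(t,\theta)$ be the constant map with image $M$, and go directly to Step 5. Assume now that $e\geq 1$.

*Step 2: the reduced equation.* The map $\Psi$ is Lipschitz on every ball in $U$, with a uniform constant $C$. Move from $u\in U$ along a segment to a nearest boundary point of $U$. The image under $\Psi$ converges to a point of $\operatorname{cl}M\setminus M$, so
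$$\operatorname{dist}(\Psi(u),X_{e-1})\le C\operatorname{dist}(u,\operatorname{bd}U).$$

Write $x_k=(u_k,y_k)$ in the coordinates of the patch, and let $k\ge N$. By (5), some point $\Psi(\bar u)$ lies within $O(t^{k+1})$ of $x_k$. The preceding inequality gives $\operatorname{dist}(\bar u,\operatorname{bd}U)\ge t^N/(2C)$. It follows that
$$\|u-u_k\|\le t^{N+1}\ \Longrightarrow\ u\in U\ \text{ and }\ \operatorname{dist}(u,\operatorname{bd}U)\ge t^{N+1}. \tag{6}$$
Moreover, $u_k$ and $\bar u$ lie in a common ball in $U$.

Let $G$ consist of the first $e$ components of $F\circ\Psi$. It too is uniformly Lipschitz on balls in $U$. Using (4), we obtain
$$x_k-\Psi(u_k)=O(t^{k+1}),\qquad \dot u_k-G(u_k)=O(t^k). \tag{7}$$

*Step 3: analyticity in a narrow tube.* Let $h_1,\dots,h_s$ be the program of $M$. Consider the compact set
$$\{u\in U:\operatorname{dist}(u,\operatorname{bd}U)\ge t^{N+1}\}.$$
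By polynomial boundedness, there is an integer $c\ge1$ such that, on this set and for small $t$, all gradients satisfy $\|\nabla h_i\|\le t^{-c}$, and every member $h_j$ used as the base of a power in (b) satisfies $h_j\ge t^c$. The integer $c$ does not depend on $k$.

Fix an integer $m>\max\{2c,N+1\}$. By (6),
$$h_i(u_m+t^mw)-h_i(u_m)=O(t^{m-c})\qquad\text{uniformly for }\|w\|\le1. \tag{8}$$
We claim that every $h_i(u_m+t^mw)$ is Puiseux at $(\theta_0,0)$, with $(\theta,w)$ as the parameter.

We proceed along the program. Case (a) follows from (P1). In case (c), the arguments are bounded Puiseux germs. By (P2) they are analytic in $(t^{1/\nu},\theta,w)$, and their value at the base point lies in the closed cube. The composition is therefore analytic in the same variables.

In case (b), let $h_j$ be the base. By the choice of $\theta_0$, the germ $h_j(u_m)$ is normal. It is positive, and its order $r$ is at most $c$. The difference in (8), for $i=j$, is Puiseux by induction, and $m-c>r$. By (P2), $h_j(u_m+t^mw)$ is $t^r$ times a function that is analytic in $(t^{1/\nu},\theta,w)$ and positive at the base point. Its rational powers are Puiseux, which proves the claim.

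*Step 4: solving the reduced equation.* The germ
$$t^{-m}\big(G(u_m+t^mw)-\dot u_m\big)$$
is Puiseux by Step 3. It is bounded, by (7) and the Lipschitz property of $G$. Hence it equals $A(t^{1/\nu},\theta,w)$ for some map $A$ analytic near $(0,\theta_0,0)$. Consider the equation
$$w(\tau,\theta)=\tau^\nu\int_0^1\sigma^mA\big(\sigma^{1/\nu}\tau,\theta,w(\sigma^{1/\nu}\tau,\theta)\big)\,d\sigma . \tag{9}$$

Extend $A$ holomorphically to a polydisc on which $A$ and $D_wA$ are bounded. If the radius in $\tau$ is small enough, the right side of (9) is a contraction of a small closed ball in the space of bounded holomorphic maps of $(\tau,\theta)$. Its fixed point $w$ is real at real arguments and vanishes at $\tau=0$. (Rescaling the remainder in this way is a classical device for proving convergence of formal solutions; see [19].)

Put $u=u_m+t^mw(t^{1/\nu},\theta)$. Equation (9) says that
$$u-u_m=\int_0^ts^mA\big(s^{1/\nu},\theta,w(s^{1/\nu},\theta)\big)\,ds,$$
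so $\dot u=G(u)$. Set $x=\Psi(u)$. Substituting $w$ into the germs of Step 3 shows that both $x$ and $F(x)$ are Puiseux at $\theta_0$.

For $l\ge m$, the points $u$ and $u_l$ lie in the ball of radius $t^{N+1}$ about $u_m$, which is contained in $U$. Their difference tends to $0$ with $t$. By (7) and Gronwall's inequality, $u-u_l=O(t^{l+1})$. Using (7) once more, we get $x-x_l=O(t^{l+1})$.

*Step 5: returning to the original equation.* Whether $e=0$ or $e\ge1$, the germs $x$ and $F(x)$ are Puiseux, and $x-x_l=O(t^{l+1})$ for all large $l$. By (4) and (P2),
$$\dot x-F(x)=(\dot x-\dot x_l)+(\dot x_l-F(x_l))+(F(x_l)-F(x))=O(t^l).$$
The left side is a Puiseux germ that does not depend on $l$. By (P3), it vanishes. Since $x(t,\theta)\to\xi(\theta)$ as $t\downarrow0$, uniqueness of solutions gives $x(t,\theta)=\Phi(t,\xi(\theta))$. ◇

We can now describe the whole flow.

**Theorem 12 (structure of the flow)** *Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and subanalytic, and let $T>0$. Then $O_T$ is the union of countably many compact subanalytic sets $K$ such that the restriction of $\Phi$ to $[0,T]\times K$ is subanalytic.*

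**Proof.** Suppose first that $F$ is bounded, Lipschitz and globally subanalytic. Call a compact subanalytic set $K$ *good* if $\Phi$ is subanalytic on $[0,\delta]\times K$ for some $\delta>0$. We show by induction on dimension that every compact subanalytic set is covered by countably many good sets.

Such a set is a finite union of cells $\xi(W)$, with $W\subset\mathbb R^d$ open and $\xi$ analytic and bounded. Let $\theta_0$ lie outside the thin set of Lemma 11. By (P2), there is a closed ball $D$ about $\theta_0$ such that $\Phi(\tau^\nu,\xi(\theta))=A(\tau,\theta)$ on $[0,\varepsilon]\times D$, with $A$ analytic near this compact set. The graph of $\Phi$ over $[0,\varepsilon^\nu]\times\xi(D)$ is the image of $[0,\varepsilon]\times D$ under an analytic map. Hence $\xi(D)$ is good.

Countably many such balls cover $W$, apart from a thin set. The image of that thin set is covered by countably many compact subanalytic sets of dimension less than $d$, and the induction hypothesis applies to them. When $d=0$ the thin set is empty.

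Apply this to $F$ and to $-F$, and take intersections. We obtain a countable family of pairs $(K,\delta)$ such that the sets $K$ cover $\mathbb R^n$ and $\Phi$ is subanalytic on $[-\delta,\delta]\times K$.

Take a finite sequence $(K_i,\delta_i)_{i=1}^q$ of these pairs, and put $t_i=iT/q$. Let $Z$ be the set of tuples $(s_i,z_i)_{i=1}^q$, with $s_i\in[0,T]$ and $z_i\in K_i$, such that
$$[t_{i-1},t_i]\subset[s_i-\delta_i,s_i+\delta_i]\quad(i\le q),\qquad \Phi(t_i-s_i,z_i)=\Phi(t_i-s_{i+1},z_{i+1})\quad(i<q).$$
The set $Z$ is compact and subanalytic, and so is its image $K$ under the map $\Phi(-s_1,z_1)$. The graph of $\Phi$ over $[t_{i-1},t_i]\times K$ consists of the points
$$\big(t,\ \Phi(-s_1,z_1),\ \Phi(t-s_i,z_i)\big),$$
where $t\in[t_{i-1},t_i]$ and the tuple ranges over $Z$. It is therefore subanalytic.

There are countably many such sets $K$, and they cover $\mathbb R^n$. To see this, fix $x$. For each $s\in[0,T]$, choose a pair $(K_s,\delta_s)$ with $\Phi_s(x)\in K_s$. Then take $T/q$ smaller than a Lebesgue number of the cover of $[0,T]$ by the intervals $(s-\delta_s,s+\delta_s)$.

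For general $F$ and $R\in\mathbb N$, precompose $F$ with the projection onto the closed ball of radius $R$. The first case applies to this field. From each resulting set $K$, keep the compact subanalytic set of points whose trajectory stays in the ball during $[0,T]$. There the two flows agree. As $R$ varies, these sets cover $O_T$. ◇

Restricting to a single initial state gives the following.

**Corollary 13 (absence of Zeno behavior)** *Every solution $x:[0,T]\to\mathbb R^n$ of a locally Lipschitz subanalytic equation $\dot x=F(x)$ is subanalytic. In particular, it is analytic except at finitely many times. For every subanalytic $Y\subset\mathbb R^n$, the set $\{t:x(t)\in Y\}$ is a finite union of points and intervals.*

We next show that the sensitivities in $\mathcal S$ act as true derivatives along these families.

**Proposition 14** *Under the hypotheses of Theorem 12, $O_T$ is a countable union of bounded analytic cells $S$ on which $\Phi_T$ is analytic and globally subanalytic, and*
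$$Vw=d(\Phi_T|_S)(x)\,w\qquad\text{for all }x\in S,\ V\in\mathcal S(x),\ w\in T_xS. \tag{10}$$
*In particular, $\Phi_T$ is analytic on an open set whose complement in $O_T$ is thin. Moreover, $\partial^\circ\Phi_T(x)\subset\operatorname{conv}\mathcal S(x)$ for all $x\in O_T$.*

**Proof.** Take a set $K$ from Theorem 12. By Proposition 9, finitely many manifolds $N$, each adapted to all components of $F$, cover $\Phi([0,T]\times K)$. Decompose $K\times[0,T]$ cylindrically, with time as the last variable, so that $\Phi$ is analytic on each cell and maps it into one of the $N$. Let $S$ be a cell of the base. Then $S\times\{T\}$ is a cell, so $\Phi_T|_S$ is analytic.

Fix $x\in S$ and a measurable selection $A(t)\in\partial^\circ F(\Phi_t(x))$. Take a smooth curve $c$ in $S$ with $c(0)=x$ and $c'(0)=w$. The quotients $\zeta_s(t)=(\Phi_t(c(s))-\Phi_t(x))/s$ are uniformly bounded and satisfy
$$\zeta_s(t)=\frac{c(s)-x}{s}+\int_0^t\frac{F(\Phi_\sigma(c(s)))-F(\Phi_\sigma(x))}{s}\,d\sigma .$$

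For all but finitely many $\sigma$, the point $(x,\sigma)$ lies in a cell that is open in $S\times\mathbb R$. At such a time, $\zeta_s(\sigma)$ converges as $s\to0$ to a vector $\zeta(\sigma)$ tangent to the corresponding manifold $N$. The integrand converges to $d(F|_N)\,\zeta(\sigma)$, which equals $A(\sigma)\zeta(\sigma)$ by (3).

By dominated convergence, $\zeta_s(t)$ converges for every $t$, and the limit solves $\dot\zeta=A(t)\zeta$ with $\zeta(0)=w$. Taking $t=T$ gives (10).

The cells that are not open have thin union. On the open cells, $\mathcal S=\{D\Phi_T\}$. The last assertion now follows from Remark 1, since null sets can be ignored in computing the Clarke Jacobian. ◇

**Theorem 15 (Morse-Sard theorem for flows)** *In problem (1), let $F$ be locally Lipschitz and subanalytic. Let $f$ and $g$ be lower semicontinuous and subanalytic, with values in $\mathbb R\cup\{+\infty\}$.*

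*(i) The values of $J$ at its stationary points form a countable set. Hence $J$ is constant on every connected set of stationary points on which it is continuous.*

*(ii) If $g$ is locally Lipschitz, then $\partial J\subset\mathcal A$, so $J$ has countably many lower critical values. If $f$ is locally Lipschitz too, then $\partial^\circ J\subset\mathcal A$, so $J$ has countably many Clarke critical values.*

*(iii) For all $v\in\mathbb R^d$ outside a thin set, the problem with $f$ replaced by $f-\langle v,\cdot\rangle$ has countably many stationary points.*

**Proof.** Take manifolds $N_1$ and $N_2$ from the countable covers that Proposition 9 gives for $f$ and $g$, and a cell $S$ from Proposition 14. The set
$$\{\theta\in N_1:\ \bar x+B\theta\in S,\ \ \Phi_T(\bar x+B\theta)\in N_2\}$$
is bounded and subanalytic. Decompose it into analytic cells $\Sigma$. Altogether we obtain countably many cells, which cover $\operatorname{dom}J$. On each of them $J$ is analytic and globally subanalytic. The ordinary chain rule, together with (3) and (10), gives
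$$\langle v,w\rangle=d(J|_\Sigma)(\theta)\,w\qquad\text{for all }\theta\in\Sigma,\ v\in\mathcal A(\theta),\ w\in T_\theta\Sigma. \tag{11}$$

(i) By (11), the stationary points in $\Sigma$ are ordinary critical points of $J|_\Sigma$. These critical points form a finite union of analytic cells, and $J$ is constant on each cell. Thus each $\Sigma$ contributes finitely many values.

(ii) Put $h(\theta)=g(\Phi_T(\bar x+B\theta))$, which is locally Lipschitz. The sum rule [24, Exercise 10.10] gives $\partial J\subset\partial f+\partial^\circ h$. By the chain rules [8, Theorems 2.3.10 and 2.6.6] and Proposition 14, $\partial^\circ h(\theta)$ lies in the convex hull of the vectors $B^\top V^\top q$ of Definition 10. Hence $\partial J\subset\mathcal A$. When $J$ is locally Lipschitz, $\partial^\circ J=\operatorname{conv}\partial J$.

(iii) Consider the pairs $(\theta,v)\in\Sigma\times\mathbb R^d$ such that $\langle v,\cdot\rangle$ agrees with $d(J|_\Sigma)(\theta)$ on $T_\theta\Sigma$. They form a globally subanalytic set of dimension $d$. Its fiber over $v$ is therefore finite, unless $v$ lies in a globally subanalytic set of dimension less than $d$. By (11), this fiber contains every $\theta\in\Sigma$ with $v\in\mathcal A(\theta)$. These are the stationary points in $\Sigma$ of the perturbed problem. ◇

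The same formula handles vector-valued maps, such as the shooting map of a boundary value problem.

**Corollary 16** *Let $F$ and $h:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and subanalytic, and put $P(\theta)=h(\Phi_T(\bar x+B\theta))$. The values $P(\theta)$ for which some matrix in $\partial^\circ P(\theta)$ is not surjective form a thin subset of $\mathbb R^m$.*

**Proof.** Intersect the covers obtained above for the components of $P$, and decompose the intersections into cells $\Sigma$. Apply Theorem 15(ii) and (11) row by row. Each matrix in $\partial^\circ P(\theta)$ then restricts to $d(P|_\Sigma)(\theta)$ on $T_\theta\Sigma$. So the values in question are critical values of the maps $P|_\Sigma$. For each $\Sigma$, these form a globally subanalytic null set, which is thin. ◇

The next proof follows the scheme of [9] and [6], with Theorem 15 supplying the Sard property.

**Corollary 17 (adjoint subgradient method)** *Let $F$, $f$ and $g$ be locally Lipschitz and subanalytic, and suppose that $\Theta=\mathbb R^d$. Consider a bounded sequence satisfying*
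$$\theta_{k+1}\in\theta_k-\alpha_k\big(\mathcal A(\theta_k)+e_k\big),$$
*where $\alpha_k>0$, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and the series $\sum\alpha_ke_k$ converges. Then $J(\theta_k)$ converges and every cluster point is stationary. After replacing $f$ by $f-\langle v,\cdot\rangle$, for any $v$ outside a thin set, every such sequence converges.*

**Proof.** By Remark 1, $\mathcal A$ is locally bounded, with closed graph and nonempty compact convex values. Let $\theta(\cdot)$ be an absolutely continuous curve. For almost every $t$, both $\theta$ and $J\circ\theta$ are differentiable at $t$, and $t$ is a nonisolated point of $\theta^{-1}(\Sigma)$ for one of the countably many cells $\Sigma$. Then $\dot\theta(t)$ is tangent to $\Sigma$, and (11) gives
$$(J\circ\theta)'(t)=\langle v,\dot\theta(t)\rangle\qquad\text{for all }v\in\mathcal A(\theta(t)).$$
Thus $J$ is nonincreasing along solutions of $\dot\theta\in-\mathcal A(\theta)$. It decreases strictly from any nonstationary initial point.

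We may make $\mathcal A$ bounded by multiplying it by a positive continuous function equal to $1$ on a ball containing the sequence. By [2, Proposition 1.3 and Theorem 3.6], the cluster set is internally chain transitive. The stationary values have empty interior, by Theorem 15(i). Hence [2, Proposition 3.27] shows that the cluster set consists of stationary points and that $J$ is constant on it.

The cluster set is connected, because $\theta_{k+1}-\theta_k\to0$. In the situation of Theorem 15(iii) it is also countable, so it is a single point. ◇

Theorem 12 also applies to problems whose unknown is a curve. Let $H(x,p)$ be a Hamiltonian and $\ell$ an endpoint cost. An *extremal* is a solution on $[0,T]$ of
$$\dot x=\nabla_pH,\qquad \dot p=-\nabla_xH,\qquad (p(0),-p(T))\in\partial^\circ\ell(x(0),x(T)).$$
Its *cost* is $\ell(x(0),x(T))+I$, where $I=\int_0^T(\langle p,\dot x\rangle-H)\,dt$.

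**Theorem 18** *Let $H:\mathbb R^{2n}\to\mathbb R$ be subanalytic and $C^1$, with locally Lipschitz gradient. Let $\ell:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and subanalytic. Then every extremal is subanalytic, and the costs of the extremals form a countable set.*

**Proof.** The Hamiltonian field is locally Lipschitz and subanalytic, so the first claim follows from Corollary 13.

Take a cell $S$ from Proposition 14 for this field, and a manifold $N$ from the countable cover adapted to $\ell$. Consider the initial data in $S$ for which $(x(0),x(T))\in N$ and the covector $(p(0),-p(T))$ restricts to $d(\ell|_N)$. They form a globally subanalytic set, and hence a finite union of analytic cells. By (3), every extremal starts in one of these countably many cells. We show that the cost is constant on each.

Perturb the initial datum of a solution by a vector of length $\delta$. The resulting changes $\Delta x$, $\Delta p$ and $\Delta\dot x$ are uniformly $O(\delta)$. Since $\nabla H$ is locally Lipschitz, integration by parts gives
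$$\Delta I=\big[\langle p,\Delta x\rangle\big]_0^T+\int_0^T\big(\langle\dot x-\nabla_pH,\Delta p\rangle-\langle\dot p+\nabla_xH,\Delta x\rangle\big)\,dt+O(\delta^2).$$
The integral vanishes. For a perturbation within the cell, the change in $\ell$ is $-[\langle p,\Delta x\rangle]_0^T+o(\delta)$. The cost therefore has zero differential on the cell, which is connected. ◇

**Remark 2** Consider the control problem of minimizing
$$\ell(x(0),x(T))+\int_0^T\big(c(x)+\tfrac12\|u\|^2\big)\,dt\qquad\text{subject to}\quad\dot x=b(x)+G(x)u,\quad u\in C.$$
Suppose that $\ell$ is as in Theorem 18, that $b$, $c$ and $G$ are subanalytic with locally Lipschitz derivatives, and that $C$ is a nonempty compact convex subanalytic set. The maximized Hamiltonian is
$$H(x,p)=\langle p,b(x)\rangle-c(x)+\max_{u\in C}\big\{\langle G(x)^\top p,u\rangle-\tfrac12\|u\|^2\big\}.$$
As a function of $G(x)^\top p$, the maximum has as its gradient the projection onto $C$. So Theorem 18 applies. The normal Pontryagin extremals have countably many costs, and their controls are piecewise analytic.

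## 4 Limits of the theory

The Lipschitz hypothesis does more than guarantee uniqueness. Recall that $F$ is *one-sided Lipschitz* if $\langle F(x)-F(y),x-y\rangle\le L\|x-y\|^2$ for some $L$. Forward solutions are then unique, and Lipschitz in the initial state.

**Theorem 19** *For every $\alpha\in(0,1)$ there is a problem (1), with $f=0$, $g$ linear and $T=1$, that has the following properties. The field $F$ is bounded, semialgebraic, $\alpha$-Hölder and one-sided Lipschitz. The function $J$ is $C^1$ on an open cube, and its critical values there contain an interval.*

**Proof.** We compress a chaotic orbit into finite time. The coding of orbits follows the anti-integrable method of [1], and the final step uses sums of Cantor sets, as in [15].

*A system with arbitrary itineraries.* Choose $C^1$ semialgebraic functions $\eta,\chi:\mathbb R\to\mathbb R$ such that $\eta(b)=8(|b|-1)$ for $|b|\ge\frac12$, while $\chi=0$ on $(-\infty,-\frac14]$ and $\chi=1$ on $[\frac14,\infty)$.

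Choose also nonnegative $C^1$ semialgebraic functions $\beta_0,\beta_1,\beta_2$ on $\mathbb R^2$. We require that the functions $\beta_i(\cos s,\sin s)$ be supported in three successive disjoint subintervals of $(0,2\pi)$, with integrals $1$, $1$ and $\pi/2$. For $w=(c,u)\in\mathbb R^2\times\mathbb R^2$, consider the system $w'=X(w)$ given by
$$c'=(-c_2,c_1),\qquad u'=\beta_1(c)\,(0,-\eta(u_1))+\beta_2(c)\,(-u_2,u_1).$$
Put $\gamma(w)=\beta_0(c)\chi(u_1)$. Starting from $c=(1,0)$, one period of length $2\pi$ sends $u$ to $(\eta(u_1)-u_2,\,u_1)$.

Fix signs $\varepsilon_j\in\{\pm1\}$ for $j\ge0$, and set $b_{-1}=0$. The map
$$(b_j)_{j\ge0}\longmapsto\Big(\varepsilon_j\big(1+\tfrac18(b_{j-1}+b_{j+1})\big)\Big)_{j\ge0}$$
is a contraction of $[-2,2]^{\mathbb N}$ in the supremum norm. Its fixed point satisfies $\frac12\le\varepsilon_jb_j\le\frac32$ and $b_{j+1}=\eta(b_j)-b_{j-1}$. Thus the orbit of $(1,0,b_0,0)$ has $u=(b_j,b_{j-1})$ at time $2\pi j$.

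All these orbits lie in one bounded set. Multiply $X$ and $\gamma$ by a compactly supported $C^1$ semialgebraic function equal to $1$ near its closure. Let $P$ be the projection onto a closed ball, centered at $0$, whose interior contains the supports and the points $(1,0,\theta,0)$ with $|\theta|\le2$.

Fix an integer $\lambda\ge\max\{2,\operatorname{Lip}X,1/(1-\alpha)\}$, and put $Y=X-\lambda P$. This map is bounded and Lipschitz, and is constant along rays outside the ball. The symmetric part of $DY$ is negative semidefinite almost everywhere, so $\langle Y(w)-Y(\tilde w),w-\tilde w\rangle\le0$.

*Compression into finite time.* Put $q=e^{-2\pi(\lambda+1)}$, and fix an integer $d\ge1/q$. For $0<r\le1$, define $F$ by
$$\dot r=-1,\qquad \dot y^i=r^{\lambda-1}Y(y^i/r^\lambda)\quad(1\le i\le d),\qquad \dot z=r^\lambda\sum_{i=1}^d\gamma(y^i/r^\lambda).$$
For $r\le0$, set $\dot r=-1$ and all other components equal to zero. For $r\ge1$, use the value at $r=1$.

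This field is bounded and semialgebraic. It is uniformly Lipschitz in $r$, because $\lambda\ge2$ and both $Y$ and $\gamma$ are eventually constant along rays. Its last component is uniformly Lipschitz in $y$. Together with the inequality for $Y$, this shows that $F$ is one-sided Lipschitz. Finally,
$$r^{\lambda-1}\|Y(y/r^\lambda)-Y(\tilde y/r^\lambda)\|\le Cr^{\lambda-1}\min\{1,\|y-\tilde y\|/r^\lambda\}\le C\|y-\tilde y\|^{1-1/\lambda},$$
so $F$ is $\alpha$-Hölder.

Start from $r=1$, $z=0$ and $y^i=(1,0,\theta_i,0)$, where $|\theta_i|<2$. Let $w(s,\theta_i)$ be the orbit of $X$ through $y^i(0)$. The solution satisfies $y^i=r^\lambda w(-\log r,\theta_i)$. Therefore
$$J(\theta):=z(1)=\sum_{i=1}^dW(\theta_i),\qquad W(\theta_i)=\int_0^\infty e^{-(\lambda+1)s}\gamma(w(s,\theta_i))\,ds .$$
The derivative of $w$ with respect to $\theta_i$ has norm at most $e^{\lambda s}$. Hence $W$ is $C^1$, and we may differentiate under the integral.

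*Critical values.* Let $b_0$ correspond to a sign sequence $(\varepsilon_j)$. Whenever $\beta_0\neq0$ along its orbit, $u_1$ equals some $b_j$, and $\chi$ is constant near $b_j$. For each $s$, the integrand is thus locally constant in $\theta_i$ at $b_0$. It follows that
$$W'(b_0)=0,\qquad W(b_0)=\kappa\sum_{j:\,\varepsilon_j=1}q^j,$$
where $\kappa=\int_0^{2\pi}e^{-(\lambda+1)s}\beta_0(\cos s,\sin s)\,ds>0$.

The $d$ sign sequences can be chosen independently. So every number $\kappa\sum_jn_jq^j$ with $n_j\in\{0,\dots,d\}$ is a critical value of $J$. Since $d\ge1/q$, greedy expansion shows that these numbers include $[0,\kappa]$. ◇

**Remark 3 (failure of the Łojasiewicz inequality)** The function (2) is $C^1$, and the origin is a critical point with value $0$. For small $a>0$, put
$$L=\log(1+1/a),\qquad b=\frac{2}{2L-(1+a)^{-1}}.$$
Then $(a,b)\to0$ as $a\downarrow0$, and $\partial_aJ(a,b)=0$. Along this curve,
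$$\|\nabla J\|=a^2L,\qquad |J|=\frac{a^2b}{2(1+a)}\sim\frac{a^2}{2L}.$$
Hence no inequality $|J|^\mu\le C\|\nabla J\|$ with $\mu<1$ holds near the origin, although Theorem 15 applies. Since (2) is not subanalytic, the example also shows that the cover in Theorem 12 cannot always be chosen locally finite.

**Remark 4** Consider the locally Lipschitz semialgebraic system
$$\dot x=\frac{a^2}{|t|+|a|},\qquad \dot y=\frac{a^4}{a^2+|x|},\qquad x(0)=y(0)=0 .$$
For $a>0$, and with $L$ as above, $y(1)=a^3\int_0^Le^s(1+s)^{-1}ds$. As $L\to\infty$, the function $a^{-3}e^{-L}y(1)$ has the divergent asymptotic expansion $\sum_kk!\,(1+L)^{-k-1}$.

For a function definable in $\mathbb R_{\mathrm{an},\exp}$, an asymptotic expansion in inverse integer powers must converge [12, Section 5]. This flow is therefore not definable in that structure. We leave open whether the flows of Theorem 12, restricted to compact boxes, are always definable in some o-minimal structure. A positive answer would give local finiteness of the critical values and an inequality of Kurdyka-Łojasiewicz type for Lipschitz subanalytic costs.

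## References

[1] Aubry, S. & Abramovici, G., Chaotic trajectories in the standard map. The concept of anti-integrability, *Physica D* **43** (1990), 199–219.

[2] Benaïm, M., Hofbauer, J. & Sorin, S., Stochastic approximations and differential inclusions, *SIAM J. Control Optim.* **44** (2005), 328–348.

[3] Bierstone, E. & Milman, P., Semianalytic and subanalytic sets, *Publ. Math. IHÉS* **67** (1988), 5–42.

[4] Bolte, J., Daniilidis, A. & Lewis, A., A nonsmooth Morse-Sard theorem for subanalytic functions, *J. Math. Anal. Appl.* **321** (2006), 729–740.

[5] Bolte, J., Daniilidis, A., Lewis, A. & Shiota, M., Clarke subgradients of stratifiable functions, *SIAM J. Optim.* **18** (2007), 556–572.

[6] Bolte, J. & Pauwels, E., Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* **188** (2021), 19–51.

[7] Chen, R.T.Q., Rubanova, Y., Bettencourt, J. & Duvenaud, D., Neural ordinary differential equations, *Advances in Neural Information Processing Systems* **31** (2018).

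[8] Clarke, F.H., *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[9] Davis, D., Drusvyatskiy, D., Kakade, S. & Lee, J.D., Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* **20** (2020), 119–154.

[10] Denef, J. & van den Dries, L., $p$-adic and real subanalytic sets, *Ann. of Math.* **128** (1988), 79–138.

[11] van den Dries, L., Macintyre, A. & Marker, D., The elementary theory of restricted analytic fields with exponentiation, *Ann. of Math.* **140** (1994), 183–205.

[12] van den Dries, L., Macintyre, A. & Marker, D., Logarithmic-exponential power series, *J. London Math. Soc.* **56** (1997), 417–434.

[13] van den Dries, L. & Miller, C., Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

[14] Fabián, M. & Preiss, D., On the Clarke's generalized Jacobian, *Rend. Circ. Mat. Palermo (2) Suppl.* **14** (1987), 305–307.

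[15] Grinberg, E.L., On the smoothness hypothesis in Sard's theorem, *Amer. Math. Monthly* **92** (1985), 733–734.

[16] Ioffe, A.D., Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale-Sard theorems, *Proc. Amer. Math. Soc.* **136** (2008), 3111–3119.

[17] Khan, K.A. & Barton, P.I., Switching behavior of solutions of ordinary differential equations with abs-factorable right-hand sides, *Systems Control Lett.* **84** (2015), 27–34.

[18] Kurdyka, K., On a subanalytic stratification satisfying a Whitney property with exponent 1, in *Real Algebraic Geometry*, Lecture Notes in Math. **1524** (Springer, 1992), 316–322.

[19] Malgrange, B., Sur le théorème de Maillet, *Asymptotic Anal.* **2** (1989), 1–4.

[20] Marx, S. & Pauwels, E., Path differentiability of ODE flows, *J. Differential Equations* **338** (2022), 321–351.

[21] Morse, A.P., The behavior of a function on its critical set, *Ann. of Math.* **40** (1939), 62–70.

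[22] Pang, J.-S. & Shen, J., Strongly regular differential variational systems, *IEEE Trans. Automat. Control* **52** (2007), 242–255.

[23] Pawłucki, W., Le théorème de Puiseux pour une application sous-analytique, *Bull. Polish Acad. Sci. Math.* **32** (1984), 555–560.

[24] Rockafellar, R.T. & Wets, R.J.-B., *Variational Analysis* (Springer, 1998).

[25] Sard, A., The measure of the critical values of differentiable maps, *Bull. Amer. Math. Soc.* **48** (1942), 883–890.

[26] Sussmann, H.J., Bounds on the number of switchings for trajectories of piecewise analytic vector fields, *J. Differential Equations* **43** (1982), 399–418.

[27] Traoré, C., Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification, preprint (2026), arXiv:2607.13973.

[28] Whitney, H., A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517.
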